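# Graphical Verification of Causal Irrelevance in Three Classes of Feedback Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl proposed to verify sentences about deterministic causal irrelevance by reading them as sentences about path interception in directed graphs. The method is unsound under unrestricted feedback, and Bonet's later completeness theorems cover only recursive models. We prove that the method is sound and complete for three classes of feedback models, assuming throughout that every submodel has a unique solution:

1. models with continuous equations on compact real intervals;
2. models with nondecreasing equations on finite totally ordered sets;
3. models whose feedback variables are binary and which obey one three-variable rule of Lewis' logic.

In each class, every causal influence is witnessed by a simple path all of whose segments transmit influence. Counterexamples show that the method fails on the whole real line, with one discontinuous equation, on partially ordered domains, and with three-valued variables. Whether the three-variable rule can be dropped is left open.

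## 1. Introduction

Galles and Pearl [2] studied the statement (X ↛ Y | Z), which says that no change in X alters Y as long as Z is held fixed. Their Theorem 21 offers a graphical test for sentences built from such statements. A sentence is declared true in all causal models when one of its Horn components is true of path interception in all directed graphs. The theorem is stated for all models with unique solutions, feedback included.

The closest later work is that of Bonet [1]. He gave complete calculi for recursive models, in which the equations are acyclic for each value of the exogenous variables. For models with feedback he gave sound axioms and left completeness open. He also exhibited a four-variable feedback model whose irrelevances are those of no recursive model. As Appendix A.1 spells out, that model refutes the graphical test as originally stated.

This paper shows that the test is nevertheless exact for three broad classes of feedback models (Theorem 7). The first consists of all continuous models on compact intervals, with no condition of differentiability, sign or contraction. The second consists of the monotone models on finite chains. The third allows arbitrary domains off the feedback loops and binary variables on them, subject to a rule that holds under every closest-world semantics. The third class contains all recursive models.

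The reason is a structural theorem: in these classes, influence always travels along a simple path each of whose segments transmits influence by itself (Theorem 6). Because relevance is not transitive, this asks much more than the existence of a path in the causal graph, which holds in every model [1, Theorem 3]. We also show that the test fails when any of the hypotheses on domains, continuity or monotonicity is relaxed (Theorem 8).

Three ingredients have precedents in [1]. Our paths correspond to Bonet's "fragments" for recursive models. Disjunctions are handled by his direct sum. The comparison of two mediators, which recurs in our proofs, extends the argument for his linearity axiom.

Section 2 gives the definitions. Section 3 states the results and derives the test from the path theorem, which is proved in Section 4. The counterexamples are in Appendix A.

## 2. Causal models and causal irrelevance

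### 2.1. Causal models

**Definition 1 (Causal model).** A causal model M has a finite set V of endogenous variables, an exogenous parameter u, and an equation A = f_A for each A ∈ V. The function f_A depends on u and on variables other than A. *Holding* a set T at values t means replacing the equations of T by T = t. The result is a *submodel*, and the variables outside T are *free*. Every submodel, including M itself, is required to have exactly one solution for each u. We write Y_t(u) for the value of Y in that solution.

A *state* s assigns a value s_A to every A ∈ V. The graph G(M,u) has an edge A → B when f_B actually depends on A at the given u.

Uniqueness gives the property of *composition* [2], which we use freely: a solution remains the solution when further variables are held at the values they already have in it.

### 2.2. Causal irrelevance

**Definition 2 (Causal irrelevance).** Let X, Y, Z be disjoint subsets of V. Then (X ↛ Y | Z) holds in M if

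Y_{xt}(u) = Y_{x′t}(u)

for every set T ⊇ Z disjoint from X and for all u, t, x, x′. Otherwise X is *relevant* to Y given Z.

This is the definition of [2], which quantifies over all submodels. The variant in [1] does not allow members of Y to be held. The two agree when Y is a single variable.

**Lemma 3.** (X ↛ Y | Z) holds iff (A ↛ B | Z) holds for all A ∈ X and B ∈ Y.

**Proof.** For "if", change the members of X one at a time while holding the others. For "only if", suppose that B_{at}(u) ≠ B_{a′t}(u) with T ⊇ Z. Let x and x′ be the values of X in these two solutions. By composition, the same two solutions arise when T∖X is held as before and X is held at x and at x′. □

### 2.3. Three classes of models

**Definition 4.** Let M be a causal model. Each of the following conditions is required for every u.

- M is *compact continuous* if each variable ranges over a compact real interval and each f_A is continuous.
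- M is *finite monotone* if each variable ranges over a finite totally ordered set and each f_A is nondecreasing in every variable.
- M has *binary Lewisian feedback* if each variable on a directed cycle of G(M,u) has two values, and the following *triangle rule* holds for all sets Z, all distinct variables A, B, C outside Z, and all values:

  B_{za}(u) = b & C_{zb}(u) = c & A_{zc}(u) = a ⟹ C_{za}(u) = c.  (1)

Rule (1) is an instance of the rule Loop of Kraus, Lehmann and Magidor [4]. It holds whenever the states can be ranked so that the solution of each submodel is the closest state having the held values. Indeed, the premises then make each of the three solutions at least as close as the preceding one, cyclically, so the three coincide.

The rule also holds when G(M,u) is acyclic. The earliest of A, B, C in a causal order then has its stated value under z alone. By composition, so do the other two.

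Uniqueness alone does not imply the rule. The equations A = C ∧ ¬B, B = A ∧ ¬C, C = B ∧ ¬A have unique solutions in all submodels [5, Example 1] and violate (1). Halpern [3] showed that uniquely solvable models need not obey Lewis' logic, and Zhang [7] characterized those that do.

## 3. Causal relevance and directed graphs

### 3.1. Relevance paths

**Definition 5 (Relevance path).** A relevance path of M is a sequence V_0, …, V_m of distinct variables such that, for all i < j, the variable V_i is relevant to V_j given V∖{V_i, …, V_j}.

A path of the causal graph need not qualify. On [0,1], the equations A = min(X, 1/2) and Y = max(A, 1/2) give the path X → A → Y, although Y never responds to X.

**Theorem 6 (Path theorem).** Let M be compact continuous, or finite monotone, or have binary Lewisian feedback. Then X is relevant to Y given Z iff some relevance path leads from a member of X to a member of Y and avoids Z.

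The proof is in Section 4.

### 3.2. Directed graphs as theorem provers

The *graphical translation* of (X ↛ Y | Z) says that every directed path from X to Y meets Z. As in [2], a sentence is in *canonical form* if it reads

a_1 & … & a_m ⟹ b_1 ∨ … ∨ b_n,

where the a_i and b_j are irrelevance statements and n ≥ 1. Its *Horn components* are the n sentences a_1 & … & a_m ⟹ b_j. Models and graphs are taken over any fixed finite set V that contains the variables mentioned.

**Theorem 7 (Graphical theorem verification).** Let 𝒦 be any one of the three classes of Definition 4. For a sentence in canonical form, the following are equivalent.

(i) The sentence is true in every model of 𝒦.

(ii) It has a Horn component whose translation is true in all directed graphs.

(iii) It has a Horn component whose translation is true in every graph whose edges form a single simple path.

**Proof.** Clearly (ii) implies (iii).

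Assume (iii), for the component with consequent b_j. Suppose that M ∈ 𝒦 satisfies every a_i but not b_j. Theorem 6 gives a relevance path P which, viewed as a graph, violates the translation of b_j. Every segment of P is itself a relevance path. So if P violated the translation of some a_i, Theorem 6 would make a_i false in M. Hence P satisfies the translations of all the a_i, contrary to (iii). This proves (i).

Now assume that (ii) fails. For each j, take a graph that satisfies the translations of all the a_i and violates that of b_j. Choose in it a simple path P_j that witnesses the violation. Being a subgraph, P_j still satisfies the translations of the a_i.

Define a model with u ∈ {1, …, n}. When u = j, each variable of P_j other than the first copies its predecessor, and every other variable equals 0. Use the domain [0,1] for the continuous class and {0,1} for the other two. The model is acyclic for each u and belongs to 𝒦. When u = j, a variable A can affect B with Z held exactly if P_j has a segment from A to B that avoids Z. Thus every a_i is true and every b_j is false, so (i) fails. □

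For example, consider

(X ↛ Y | B) & (X ↛ B | A) & (B ↛ Y | A) ⟹ (X ↛ Y | ∅).  (2)

Under the translated premises, a simple path from X to Y would contain B, with A both before and after it. No such path exists, so (2) is true in all three classes. It is false in Bonet's model, and therefore cannot be derived from any axioms that are sound for all causal models.

### 3.3. Where the method fails

**Theorem 8.** In each of the following settings, some causal model violates a Horn sentence whose translation is true in all directed graphs.

(a) The equations are continuous, one variable ranges over [0,1]², and the others range over [0,1].

(b) The equations are continuous and all variables range over the real line.

(c) All variables range over [0,1], all equations are nondecreasing, and all but one are continuous.

(d) The equations are nondecreasing, one variable ranges over {0,1}² with the product order, and the others are binary.

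(e) The domains are finite and totally ordered, and all equations but one are nondecreasing.

(f) Every variable has at most three values, and the solutions are closest states in a ranking, so that the triangle rule holds.

The proof is in Appendix A.

## 4. Proof of the path theorem

### 4.1. Minimal sets of mediators

Suppose that a relevance path avoids Z. Its first variable is relevant to its last given a superset of Z, and hence given Z. With Lemma 3, this proves the "if" part of Theorem 6.

For the converse, Lemma 3 lets us take X and Y to be single variables. Enlarge Z to a maximal set given which X is still relevant to Y. Put

S = V∖(Z ∪ {X,Y}),  k = |S|.

By maximality, a submodel in which X affects Y holds no member of S. Fix u and z from such a submodel. All states below have Z = z.

For an assignment w to a subset of S, let σ^x(w) be the solution when X is held at x and that subset is held at w. Then σ^x(∅)_Y depends on x. By maximality, on the other hand,

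if w is nonempty, σ^x(w)_Y does not depend on x.  (3)

We denote this value by ψ(w).

In each class we shall list S as V_1, …, V_k so that, with V_0 = X and V_{k+1} = Y, the sequence V_0, …, V_{k+1} is a relevance path. Once the list is chosen, a subscript i stands for V_i. The two discrete cases obtain the list from the following observation.

**Lemma 9.** Let ≺ and ≺′ be asymmetric relations on S, and suppose that ≺ has no cycle of length three. Suppose also that A ≺ B or B ≺′ A for all distinct A, B. Then the two relations coincide and are a linear order.

**Proof.** If neither A ≺ B nor B ≺ A held, we would have both B ≺′ A and A ≺′ B. So ≺ is a tournament, and it is transitive because it has no cycle of length three. If A ≺ B, then B ≺ A fails, so A ≺′ B. Since ≺′ is asymmetric, it contains no further pairs. □

### 4.2. Compact continuous models

Here the solution of a submodel depends continuously on the held values. Indeed, when the held values converge, every limit point of the solutions solves the limiting submodel, and compactness and uniqueness give convergence.

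**Lemma 10.** Let r be the solution of a submodel in which A is free. Let s be the solution when A is, in addition, held at a. Then f_A(s) − a and r_A − a have the same sign.

**Proof.** The quantity f_A(s) − a is continuous in a. By uniqueness it vanishes exactly at a = r_A. It is nonnegative at the left end of the domain of A and nonpositive at the right end. □

*Step 1: choosing a level of Y.* Put g_X(x) = σ^x(∅)_Y, and put g_A(a) = ψ(A=a) for A ∈ S. For A ∈ S ∪ {X}, let I_A be the interval of values taken by σ^x(∅)_A as x varies. By composition,

g_A(σ^x(∅)_A) = g_X(x).

Let E consist of the values that some g_A takes throughout a nondegenerate interval, together with the values of each g_A at the endpoints of I_A. This set is countable. Since g_X is continuous and not constant, there is an x* such that η = g_X(x*) lies outside E. Put θ = σ^{x*}(∅). For each A ∈ S ∪ {X} we have g_A(θ_A) = η, the point θ_A is interior to I_A, and

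g_A is not constant on any nondegenerate interval containing θ_A.  (4)

For distinct A, B ∈ S, write A ≺ B if σ^x(A=θ_A)_B = θ_B for every x.

*Step 2: sweeping.* Let W be a nonempty subset of S∖{A}. Say that A *sweeps under* W if σ^x(θ_W)_A takes values on both sides of θ_A as x varies. In that case,

ψ(w, A=a) = ψ(w) for all (w,a) close enough to (θ_W, θ_A).  (5)

To see this, note that continuity and the intermediate value theorem give an x with σ^x(w)_A = a. Then (5) follows from composition and (3).

We claim that if A ≺ B for all B ∈ W, then A sweeps under W. The state s = σ^x(A=θ_A) agrees with θ on W, so it also equals σ^x(θ_W, A=θ_A). Apply Lemma 10 once with W held and once with W free. The three numbers

σ^x(θ_W)_A − θ_A,  f_A(s) − θ_A,  σ^x(∅)_A − θ_A

have the same sign. The last takes both signs because θ_A is interior to I_A. This proves the claim. Taking W = {B} shows that ≺ is asymmetric.

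*Step 3: any two mediators are comparable.* Define the intervals

H(b) = {σ^x(B=b)_A : x arbitrary},  K(a) = {σ^x(A=a)_B : x arbitrary}.

By composition and (3),

if a ∈ H(b) and b ∈ K(a), then g_A(a) = ψ(A=a, B=b) = g_B(b).  (6)

Suppose that neither A ≺ B nor B ≺ A. Then K(θ_A) is nondegenerate, and H(θ_B) contains a point other than θ_A. Say this point is greater than θ_A; the other case is symmetric.

Take any a > θ_A sufficiently close to θ_A. Put s = σ^{x*}(A=a) and b = s_B, so that b is close to θ_B. The interval K(a) contains b. By continuity, K(a) is nondegenerate and H(b) contains a point greater than a.

Since θ_A < a, Lemma 10 gives f_A(s) < a. A second application, with B held at b, gives σ^{x*}(B=b)_A < a. Hence a is interior to H(b).

Choose b′ interior to K(a) and so close to b that a is still interior to H(b′). For every a′ near a, we have a′ ∈ H(b′) and, by continuity, b′ ∈ K(a′). By (6), g_A is constant near a.

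Thus g_A is locally constant on some interval (θ_A, θ_A+ε), and so it is constant on the closure of that interval. This contradicts (4).

*Step 4: the order is linear.* Suppose that A ≺ B ≺ C ≺ A. By Step 2, C sweeps under {A}. Since A ≺ B, we have σ^x(θ_{\{A,B\}}) = σ^x(A=θ_A) for all x, so C also sweeps under {A,B}. Moreover, A sweeps under {B}. Two applications of (5) give

ψ(A=a, B=b, C=c) = g_B(b)

near θ. Rotating the three variables shows that the same quantity equals g_C(c). So g_B is constant near θ_B, contrary to (4).

Hence S can be listed as V_1 ≺ … ≺ V_k. Releasing V_1, V_2, …, V_{j−1} in turn by means of (5), we obtain, for 1 ≤ j ≤ k,

ψ(w) = g_j(w_j) for all assignments w to V_1, …, V_j close enough to θ.  (7)

*Step 5: every segment transmits influence.* Let 0 ≤ i < j ≤ k+1. By (4) and continuity, there are values α arbitrarily close to θ_i for which η′ = g_i(α) lies outside E ∪ {η}.

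Let s be the solution when V_0, …, V_{i−1} are held at θ and V_i is held at α. Then s_Y = η′, by (7) if i ≥ 1 and by definition if i = 0. With θ_i in place of α the solution is θ. This settles the case j = k+1.

Now let j ≤ k, and suppose that V_i is irrelevant to V_j given all variables outside {V_i, …, V_j}. For t in the closed interval between θ_i and α, define two states.

- s^t is the solution when V_i is held at t and the variables outside {V_i, …, V_j} are held at their values in s.
- r^t is the solution when V_0, …, V_j are held at their values in s^t.

Both are continuous in t and equal s at t = α. They tend to θ uniformly in t as α tends to θ_i, so we may choose α such that (7) applies to all of them.

By the supposed irrelevance, s^t_j = s_j for all t. By (7), r^t_Y = g_j(s_j) is independent of t and therefore equals η′. For j < m ≤ k, composition and (7) give g_m(r^t_m) = η′. Since η′ ∉ E, this level set of g_m contains no nondegenerate interval. Hence r^t_m is constant in t, with value s_m.

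It follows that r^t = s^t. Consequently s^t satisfies the equations of all of V_{i+1}, …, V_{k+1}. At t = θ_i it agrees with θ on V_0, …, V_i, so it equals θ by uniqueness. But its value at Y is η′ ≠ η, a contradiction. □

### 4.3. Finite monotone models

States are compared coordinatewise. We use a standard comparison principle from the fixed point theory of monotone maps [6].

**Lemma 11.** Let F ⊆ V, and let s and t be states with s ≤ t outside F. If s_A ≤ f_A(s) and t_A ≥ f_A(t) for all A ∈ F, then s ≤ t.

**Proof.** Hold the variables outside F at their values in s. Iterating the equations of F from s gives a nondecreasing sequence of states. Iterating them from the values that t has on F gives a nonincreasing sequence. Both sequences stop at a solution, and the solution is unique. □

In particular, solutions are nondecreasing in the held values.

*Step 1: thresholds.* Choose x⁻ < x⁺ that give different values of Y, and write σ⁻ and σ⁺ for the corresponding solutions. Put p = σ⁻(∅) and q = σ⁺(∅), so that p_Y < q_Y. We assign each variable a low value l and a high value h.

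- Put l_X = x⁻ and h_X = x⁺.
- Put l_Y = p_Y, and let h_Y be the next value.
- For A ∈ S, let h_A be the least a with ψ(A=a) ≥ h_Y, and let l_A be the preceding value.

Since ψ(A=p_A) = p_Y and ψ(A=q_A) = q_Y, these values exist, and p_A ≤ l_A < h_A ≤ q_A.

*Step 2: the order.* Put p^A = σ⁻(A=h_A) and q^A = σ⁺(A=l_A). For distinct A, B ∈ S, write A ≺ B if p^A_B ≥ h_B, and write A ≺′ B if q^A_B ≤ l_B.

We have f_A(p^A) < h_A, for otherwise Lemma 11 would give p^A ≤ p. If A ≺ B, Lemma 11 with F = (S ∪ {Y})∖{B} therefore gives p^B ≤ p^A. These two states differ, since only p^B satisfies the equation of A. Hence ≺ has no cycles. Reversing all the orders shows that ≺′ has none either.

If A ≺ B fails, then p^A_B ≤ l_B, so

ψ(A=h_A, B=l_B) ≥ ψ(A=h_A) ≥ h_Y.

If B ≺′ A fails, then q^B_A ≥ h_A, so

ψ(A=h_A, B=l_B) ≤ ψ(B=l_B) ≤ l_Y.

They cannot both fail. By Lemma 9, both relations are one linear order V_1 ≺ … ≺ V_k.

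*Step 3: each variable follows its predecessor.* For 1 ≤ j ≤ k+1, let e^j be the state in which V_{j−1} has its value h and all the other V_i have their values l. Let d^j be the state obtained by exchanging h and l. We claim that

f_j(e^j) ≥ h_j and f_j(d^j) ≤ l_j.  (8)

Use downward induction on j. Suppose that the first inequality fails, so that f_j(e^j) ≤ l_j. For m > j we have e^j ≤ d^m, and hence f_m(e^j) ≤ l_m by induction.

Let s = p^{V_{j−1}} if j ≥ 2, and let s = q if j = 1. By the definition of the order, s ≤ e^j on V_0, …, V_{j−1}. Also, s satisfies the equations of F = {V_j, …, V_{k+1}}. Lemma 11 gives s_Y ≤ l_Y, whereas s_Y ≥ h_Y. This contradiction proves the first inequality. The second is proved in the same way with the orders reversed, using q^{V_{j−1}} or p in place of s.

*Step 4: every segment transmits influence.* Let i < j, and hold each V_m outside {V_i, …, V_j} at l_m.

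First hold V_i at h_i. The state with values h on V_i, …, V_j and l elsewhere lies above e^m for i < m ≤ j. By (8) and Lemma 11, the solution has V_j ≥ h_j.

Now hold V_i at l_i. The state with all values l lies below every d^m. By (8) and Lemma 11, the solution has V_j ≤ l_j. So V_i affects V_j. □

### 4.4. Models with binary Lewisian feedback

We first note that holding A can change B only if G(M,u) has a directed path from A to B. Otherwise A lies outside the set D consisting of B and its ancestors. The equations of D involve only D. They have a unique solution, as one sees by holding every variable outside D, and holding A does not alter them.

*Step 1: the order.* Choose x⁻ and x⁺ that give different values of Y, and define σ⁻, σ⁺, p and q as before. For A ∈ S we have ψ(A=p_A) = p_Y and ψ(A=q_A) = q_Y, so p_A ≠ q_A. Put

p^A = σ⁻(A=q_A),  q^A = σ⁺(A=p_A).

For distinct A, B ∈ S, write A ≺ B if p^A_B ≠ p_B, and write A ≺′ B if q^A_B ≠ q_B. The variables on a cycle of either relation lie on cycles of G(M,u), so they are binary.

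Suppose that A ≺ B ≺ A. Then p^A_B = q_B and p^B_A = q_A, so p^A = p^B by composition. This state satisfies the equations of all of S ∪ {Y}. It therefore equals p, which is impossible. Thus ≺ is asymmetric, and so is ≺′ by the same argument.

Suppose that A ≺ B ≺ C ≺ A. The triangle rule, applied with Z and X held and with the values q_A, q_B, q_C, gives p^A_C = q_C. So A ≺ C, contrary to asymmetry.

Finally, if A ≺ B fails, then ψ(A=q_A, B=p_B) = q_Y. If B ≺′ A fails, the same quantity equals p_Y. They cannot both fail, so Lemma 9 gives a linear order V_1 ≺ … ≺ V_k.

Write p^i = p^{V_i} for 1 ≤ i ≤ k, and put p^0 = q. For 0 ≤ i ≤ k and 0 ≤ m ≤ k+1, we have shown that

p^i_m = p_m iff m < i.  (9)

We shall also need

f_j(p^j) = p_j for 1 ≤ j ≤ k.  (10)

If V_j lies on no cycle, this holds because holding V_j does not change its parents. If V_j is binary, the only other possibility is f_j(p^j) = q_j. That would make p^j a second solution alongside p.

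*Step 2: every segment transmits influence.* Let i < j, and hold the variables outside {V_i, …, V_j} at their values in p^i. When V_i is held at q_i, the solution is p^i. We show that holding V_i at p_i instead changes V_j. If j = k+1, the new solution is p, and we are done.

Let j ≤ k. Let r agree with p on V_0, …, V_{j−1} and with p^i on V_j, …, V_{k+1}.

Suppose that r and p^j differ at V_m. By (9), m ≥ j and both values differ from p_m. So V_m has at least three values and lies on no cycle. Again by (9), each V_n with 1 ≤ n < m has a directed path to V_m. Hence V_m is not a parent of any of V_1, …, V_j.

Therefore f_n(r) = f_n(p^j) for 1 ≤ n ≤ j. By (9) and (10), this value is p_n. So r satisfies the equations of V_{i+1}, …, V_{j−1} and violates that of V_j.

If the new solution had V_j = p^i_j, then it and r would both solve the submodel in which V_j is also held at that value. They would be equal, although only one of them satisfies the equation of V_j. Thus V_j changes. This completes the proof of Theorem 6. □

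## 5. Conclusion

Can graphs be trusted for reasoning about irrelevance when the equations have feedback? For the three classes of Definition 4 they can. These classes validate the same sentences as one another and as the recursive models. Every invalid sentence is refuted by a model that, for each u, merely copies a value along a path.

The counterexamples show what the hypotheses exclude. In each of them, an influence has to pass through a set of mediators more times than the set has members, which no simple path can do.

One hypothesis is not known to be needed. The proof in Section 4.4 uses the triangle rule once, to exclude a cycle of three mediators. We do not know whether Theorem 7 holds for all binary models with unique solutions.

## Appendix A. Counterexamples

In all the models below, u has a single value and the equation of X is X = 0.

### A.1. Parts (a), (d) and (e) of Theorem 8

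The following model is Bonet's [1, Theorem 11]:

A = (X, B),  B = the first coordinate of A,  Y = the second coordinate of A.

Holding A or B breaks the only cycle. When both are free, the equations force B = X and A = (X, X). So solutions are unique, and X is relevant to Y.

With B held, Y does not depend on X. With A held, neither B nor Y depends on any other variable. Hence (2) is false.

Taking X, B, Y ∈ [0,1] gives (a), and taking them binary gives (d). Relabeling the binary model as A = 2X + B, B = ⌊A/2⌋, Y = A mod 2 gives (e).

### A.2. Parts (b) and (c) of Theorem 8

Consider the sentence

(X ↛ Y | A) & (X ↛ Y | B) & (XA ↛ B | C) & (XB ↛ A | C) ⟹ (X ↛ Y | ∅).  (11)

Its translation is true in all graphs. A simple path from X to Y would contain both A and B, with C occurring before the first of them and again between them.

Both models below have the equations A = C and B = C, so the last two premises hold. If C is held, or if A and B are both held, the solution is unique and Y does not depend on X. By symmetry, it remains to consider the cases in which B and C are free.

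For (b), let all variables be real, with

C = (A + B)/2 + |X − min(A,B)|,  Y = min(A,B).

If A is free, the equation of C becomes |X − C| = 0. The solution is unique and has Y = X. If A is held at a, the equation becomes C = a + 2|X − min(a,C)|. This forces C ≥ a, so its unique solution is C = a + 2|X − a|, and Y = a. Thus (11) is false.

For (c), let all variables range over [0,1], with

C = max(X, A/2, B/2),  Y = 1 if min(A,B) > 0, and Y = 0 otherwise.

If A is free, the unique solution has C = X, so Y depends on X. If A is held at a, the unique solution has C = max(X, a/2), and Y = 1 exactly when a > 0. Again (11) is false.

### A.3. Part (f) of Theorem 8

Consider the sentence

(X ↛ Y | A) & (X ↛ Y | B) & (XA ↛ B | RC) & (XB ↛ A | RC) & (AB ↛ Y | RC) ⟹ (X ↛ Y | ∅).  (12)

Its translation is true in all graphs. The vertices A and B would cut a simple path from X to Y into three pieces, each of which contains R or C.

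Let X, A, B, Y range over {0,1}, and let R and C range over {1,2,3}. The equations set A, B and Y to the first, second and third digit of the entry in row R and column C of this table.

| | C = 1 | C = 2 | C = 3 |
|---|---|---|---|
| R = 1 | 100 | 010 | 000 |
| R = 2 | 101 | 011 | 001 |
| R = 3 | 110 | 111 | 000 |

The remaining equations are as follows.

- f_R is 1 + 2XA + B(1−A) if C = 1. It is 1 + B + XB if C = 2, and 1 + B if C = 3.
- f_C is 1 + AB if R = 3. If R ≠ 3, it is 1 when X = 1 and 3 − A when X = 0.

*Solutions are closest states.* Say that a state s *moves* to a different state t if t satisfies the equation of every variable on which the two differ. We show that there is no cycle of moves.

On such a cycle, a variable that changes takes only values returned by its function at states of the cycle. In particular, a variable is constant on the cycle if its function is. So X is constant.

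Suppose first that C changes. There are two cases.

- Let X = 0. Then f_R never returns 3, so either R = 3 throughout or R ≠ 3 throughout. If R = 3, then C stays in {1,2}. So A and B are constant, and hence so is C. If R ≠ 3, then C stays in {2,3}. So A is constant, and hence so is C. Both are contradictions.
- Let X = 1. Then C takes exactly the values 1 and 2. A move that changes C to 2 ends at (A,B,R,C) = (1,1,3,2). Consider any move from such a state. If it ends with C = 2, it must have B = 1, then R = 3, then A = 1. If it ends with C = 1, it must have A = 1, then R = 3, then B = 1, which violates the equation of C. So these four values never change again, a contradiction.

Thus C is constant. If C is 2 or 3, then B, R and A are constant, in that order. If C = 1, then A is constant, and f_R either always or never returns 3. So the truth value of "R = 3" is constant, which makes B and then R constant. In every case Y is constant too, and there is no cycle.

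Rank the states so that every move leads to a closer state. In any submodel, the closest state with the held values is a solution, since correcting a violated equation would be a move. Conversely, every other state with the held values moves to any solution. So the solution is unique and is the closest such state.

*The sentence fails.* Each three-digit word occurs exactly once in the table outside the cell (3,3). Substituting the eight words shows that, when (X,A,B) is a given word, its cell solves the equations of R and C. By uniqueness, the selected entry is therefore (X,A,B) in every solution in which R and C are free.

In such submodels, the free variables among A, B, Y obey A = X, B = A and Y = B. So X is relevant to Y, and holding A or B removes the effect.

When R or C is held, X has no effect on Y, as the following cases show.

- If both are held, or R is held at 3, or C is held at 3, then X occurs in no remaining equation.
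- If R is held at 1 or 2, the third digit is constant.
- If C is held at 2 and R is free, the third digit equals B, and B is either held or equal to 1.
- If C is held at 1 and R is free, the entry is (1, XA, B(1−A)). Here A is either held or equal to 1. The variable B is either held or equal to XA, and in the latter case the third digit is 0.

This proves the first two premises of (12). The other three hold because A, B and Y are functions of R and C. Hence (12) is false. □
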